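\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crr}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathfrak m}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bb}{\mathbf}
\newcommand{\prt}{\sqsubseteq}

\begin{document}

\begin{abstract}
Let $\rho$ be a state, normal or not, on a von Neumann algebra $M$ with no direct summand of finite type~I. An information is a function of finite partitions of unity which is additive on physically independent partitions; in the type~I part of $M$ the projections are required to be properly infinite or zero. We show, with no regularity assumption, that every information has the form
$I(\bb P)=I_s(\rho(P_1),\dots,\rho(P_n))+\sum_i\m(P_i)(\log\rho(P_i))$,
where $\m$ is a finitely additive measure whose values are additive maps. For $M=B(H)$ this proves a conjecture of Paszkiewicz and Sobieszek. Suppose further that $I$ is real, $\rho$ is normal, and $M$ is either $B(H)$ with $H$ separable or a $\sigma$-finite algebra without type~I part. Then continuity along monotone sequences is enough for $\m$ to be replaced by a normal functional. This removes the boundedness hypothesis from their main theorem, weakens its continuity hypothesis, and answers their three questions about these hypotheses.
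\end{abstract}

\title{On quantum information without boundedness or continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Preliminaries and main results}\label{sec:prelim}

Except in Section~\ref{sec:diffuse}, $M$ is a von Neumann algebra with no nonzero direct summand that is finite and of type~I. Every infinite-dimensional factor is of this kind. We fix a state $\rho$ on $M$, which need not be normal or faithful. The number $\rho(P)$ is the \textbf{mass} of a projection $P$, and $P$ is \textbf{null} if its mass is zero. We also fix an abelian group $G$ and write $K=\operatorname{Hom}(\R,G)$ for the group of all additive maps $\R\to G$. It is a vector space over $\mathbb Q$. Logarithms of numbers are to base~$2$.

Call a projection $P$ \textbf{divisible} if there is no central projection $z$ such that $zM$ is of type~I and $zP$ is finite and nonzero. Equivalently, $PMP$ has no nonzero summand of finite type~I. We call $V$ a \textbf{part} of $P$, and write $V\prt P$, if $V\le P$ and both $V$ and $P-V$ are divisible. Let $\cP$ be the set of parts of~$1$. If $M$ has no type~I summand, $\cP$ contains all projections. If $M=B(H)$, it consists of $0$, $1$ and the projections of infinite rank and corank, as in~\cite{PS}.

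A \textbf{partition} of $R$ is a finite sequence $\bb P=(P_1,\dots,P_n)$ of divisible projections with sum $R$. When $R$ is not mentioned, $R=1$. The sequence $(\rho(P_i))$ is the \textbf{distribution} of $\bb P$. Partitions $\bb P,\bb Q$ of $R$ are \textbf{compatible} if their entries commute and the products $P_iQ_j$ again form a partition, denoted by $\bb P\cdot\bb Q$. Compatible partitions of $1$ are (physically) \textbf{independent} if $\rho(P_iQ_j)=\rho(P_i)\rho(Q_j)$ for all $i,j$.

\begin{df}
An \textbf{information} is a $G$-valued function $I$ of partitions, invariant under permutations of the entries, such that $I(\bb P\cdot\bb Q)=I(\bb P)+I(\bb Q)$ for independent $\bb P,\bb Q$.
\end{df}

\begin{df}
A \textbf{symmetric information} is a permutation invariant $G$-valued function $I_s$ of finite probability vectors with $I_s((p_iq_j)_{i,j})=I_s((p_i))+I_s((q_j))$. Its value at the distribution of $\bb P$ is written $(I_s\rho)(\bb P)$.
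\end{df}

\begin{df}
A function $\m$ on the parts of $R$ is \textbf{additive} if $\m(V+W)=\m(V)+\m(W)$ for all orthogonal divisible $V,W$ with $V+W\prt R$. A \textbf{$\rho$-measure} is an additive function on $\cP$ that vanishes on the null members of~$\cP$.
\end{df}

Null entries are omitted from every sum that involves $\log\rho(P_i)$. Our main result describes all informations.

\begin{thm}\label{thm:main}
Let $M$ have no summand of finite type~I and let $\rho$ be any state on $M$. A $G$-valued function $I$ of partitions is an information if and only if
\begin{equation}\label{eq:main}
I(\bb P)=(I_s\rho)(\bb P)+\sum_i\m(P_i)\big(\log\rho(P_i)\big)
\end{equation}
for a symmetric information $I_s$ and a $\rho$-measure $\m\colon\cP\to K$. The measure $\m$ is determined by $I$ exactly up to a summand $a\circ\rho$, where $a\colon\R\to K$ is additive.
\end{thm}

For a real information put $F(P)=I(P,P^\perp)$. The following conditions come from \cite[Section~4.1]{PS}. All projections in them belong to $\cP$.
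\begin{enumerate}
\item[$(\alpha)$] $F(P_n)\to F(P)$ if $P,P_1,P_2,\dots$ commute, $0<\rho(P)<1$ and $\rho(|P-P_n|)\to0$.
\item[$(\alpha')$] $F(P_n)\to F(P)$ if $P_n\uparrow P$ and $\rho(P)<1$.
\item[$(\beta)$] For each $0<p<1$, $F$ is bounded on the projections of mass $p$.
\end{enumerate}

Paszkiewicz and Sobieszek \cite{PS} studied real informations for a normal state on $B(H)$, with $H$ separable. Their main theorem derives formula \eqref{eq:normal} below from $(\alpha)$ and $(\beta)$ together. Without these hypotheses they obtained \eqref{eq:main} for partitions with rational masses \cite[Theorem~5]{PS}, and conjectured it for all partitions \cite[Conjecture~1]{PS}. Theorem~\ref{thm:main} contains this conjecture. It also leads to a sharp form of their main theorem.

\begin{thm}\label{thm:cont}
Let $M$ be either $B(H)$, with $H$ separable and infinite-dimensional, or a $\sigma$-finite algebra with no type~I summand. Let $\rho$ be normal and let $I$ be a real information.

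A. Condition $(\alpha')$ holds if and only if
\begin{equation}\label{eq:normal}
I(\bb P)=(I_s\rho)(\bb P)+\sum_i\mu(P_i)\log\rho(P_i),
\end{equation}
where $\mu$ is a normal self-adjoint functional vanishing at $1$ and on the null members of $\cP$, and $I_s$ is a symmetric information such that $I_s(p,1-p)$ is continuous for $0<p<1$. The pair $(\mu,I_s)$ is unique.

B. Condition $(\alpha)$ holds if and only if there is such a representation in which $\mu$ vanishes on all null projections of $M$.
\end{thm}

On $B(H)$ the functional $\mu$ is given by a self-adjoint trace-class operator of trace zero. It is asked in \cite[Section~4.1]{PS} whether $(\alpha)$ implies $(\beta)$, whether $(\alpha')$ implies $(\alpha)$, and whether $(\alpha')$ and $(\beta)$ imply $(\alpha)$. Here are the answers.

\begin{crr}\label{crr:questions}
In the setting of Theorem~\ref{thm:cont}, $(\alpha)\Rightarrow(\alpha')\Rightarrow(\beta)$. For $M=B(H)$, the implication $(\alpha')\Rightarrow(\alpha)$ holds if the kernel of the density operator of $\rho$ is zero or infinite-dimensional. For every other normal state on $B(H)$ some information satisfies $(\alpha')$ and $(\beta)$ but not $(\alpha)$.
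\end{crr}

The proof of Theorem~\ref{thm:main} uses the comparison theory of projections \cite[Chapter~6]{KR}, but no theorem of Gleason type. For the regularity statements we quote two results. The first combines the Bunce--Wright theorem \cite{BW} with the Dorofeev--Sherstnev theorem \cite[Theorem~2]{D}.

\begin{thm}\label{thm:gleason}
Let $\nu$ be a real function on all projections of a von Neumann algebra with no summand of finite type~I, additive on orthogonal pairs. If $\nu$ is bounded, it extends to a bounded self-adjoint linear functional. If $\nu$ is completely additive, then it is bounded and the extension is normal.
\end{thm}

\begin{thm}[de Bruijn \cite{dB}]\label{thm:dB}
If $g\colon\R\to\R$ is such that $x\mapsto g(x+p)-g(x)$ is continuous for every $p$, then $g$ is the sum of a continuous function and an additive function.
\end{thm}

For $B(H)$, the implication $(\alpha)\Rightarrow(\beta)$ by itself can also be obtained by inserting the Dorofeev--Sherstnev theorem into the argument of \cite{PS}. Theorem~\ref{thm:main} needs more. Its commutative counterpart is due to Sobieszek \cite{S}, and on a commutative subalgebra it determines $\m$ only up to $a\circ\rho$. The normalisation $\m(1)=0$ removes this freedom at rational masses only. The problem is to make the remaining choices consistently for projections that do not commute.

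Section~\ref{sec:connected} contains the two geometric facts that make this possible. Theorem~\ref{thm:main} is proved in Section~\ref{sec:description} and Theorem~\ref{thm:cont} in Section~\ref{sec:cont}. Section~\ref{sec:remarks} treats $(\beta)$ alone, and algebras without minimal projections.

We borrow several ideas. The use of a connectedness theorem comes from \cite{PS}, although our proof of connectedness is different. Exchanges and the quantity $\Delta$ of Section~\ref{sec:description} were introduced in the commutative setting in \cite{PSa}, and the passage from $\Delta$ to a measure through a symmetric cocycle is from \cite{S}. We prove everything that we need from these three papers.

\section{Connectedness of the partitions with a given distribution}\label{sec:connected}

\begin{df}
A \textbf{balanced pair} in $R$, of mass $v$, is a pair $(V,W)$ of orthogonal divisible projections with $\rho(V)=\rho(W)=v$ and $V+W\prt R$. If $\bb P$ is a partition of $R$ with $V\prt P_i$, $W\prt P_j$ and $i\ne j$, the \textbf{exchange} of $V$ and $W$ replaces $P_i,P_j$ by $P_i-V+W$, $P_j-W+V$.
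\end{df}

An exchange preserves the distribution, and its inverse is an exchange.

\begin{thm}\label{thm:connected}
Two partitions of a divisible projection that have the same distribution are joined by a finite sequence of exchanges.
\end{thm}

We first show that a partition into projections of small mass singles out one class of partitions under exchanges. We then show that this class does not change along a path of unitary conjugates.

The following facts are immediate from the definition of divisibility.
\begin{enumerate}
\item[(D1)] Divisibility is preserved by Murray--von Neumann equivalence $\sim$, by multiplication by central projections, and by arbitrary suprema. In particular $\prt$ is transitive.
\item[(D2)] A projection is divisible if it dominates a divisible projection with the same central support.
\item[(D3)] For any projection $Z$ there is a central projection $y$ such that $yM$ is of type~I, $yZ$ is finite and $(1-y)Z$ is divisible. One takes the largest $y$ with the first two properties.
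\end{enumerate}

\begin{lem}\label{lem:split}
Let $P$ be divisible.

A. For a positive functional $\psi$ and $n\ge1$, there is a partition of $P$ into $n$ equivalent projections on which $\psi$ takes equal values.

B. For a partition $\bb E$ of $P$ and a probability vector $(\theta_i)$, there is a partition $\bb C$ of $P$, compatible with $\bb E$, such that $\rho(C_iE_k)=\theta_i\rho(E_k)$.
\end{lem}

\begin{proof}
A. Let $P\neq0$. By \cite[Lemmas~6.3.3 and 6.5.6]{KR}, $P$ is a sum of $n$ equivalent projections, so $PMP$ contains a unital copy of $M_n(\mathbb C)$. The density matrix of $\psi$ on this copy has constant diagonal in the discrete Fourier transform of an eigenbasis. Take the minimal projections of that basis. They are divisible, since if one of them is finite and nonzero on a central summand, so is~$P$.

B. By induction, and by treating each $E_k$ separately, it suffices to find a part of $P$ of mass $\theta\rho(P)$ for $0<\theta<1$. Put $P_0=P$, and use A to write $P_{k-1}=D_k+P_k$ with equivalent summands of equal mass. Let $\theta=\sum_{k\in J}2^{-k}$ and $V=\sum_{k\in J}D_k$. The sum $V_n$ of the terms with $k\le n$ satisfies $V_n\le V\le V_n+P_n$. Hence $\rho(V)=\theta\rho(P)$, whether or not $\rho$ is normal. The projection $V$ is divisible by (D1). So is $P-V$ by (D2), since it dominates some $D_k$ and each $D_k$ has the central support of $P$.
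\end{proof}

\begin{lem}\label{lem:unitary}
Given partitions $\bb P,\bb Q$ and $n\ge1$, there are a partition $\bb D$ into $n$ projections of mass $1/n$ and a unitary $u$ such that $\bb D$ is compatible with $\bb Q$ and $u^*\bb Du$ is compatible with $\bb P$.
\end{lem}

\begin{proof}
Split each $Q_j$ into equivalent parts $Q_{j1},\dots,Q_{jn}$ of equal mass, and put $D_k=\sum_jQ_{jk}$. Construct $D'_k$ from $\bb P$ in the same way. Each family consists of $n$ equivalent projections with sum $1$. On the finite summand of $M$, $D_k$ and $D'_k$ have the same centre-valued trace. On the properly infinite summand both are properly infinite, hence equivalent to the sum of $n$ copies of themselves, which is the unit of that summand. Thus $D'_k\sim D_k$. The sum of the partial isometries implementing these equivalences is the required $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:connected}]
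Let $\bb P,\bb Q$ be partitions of $R$ with distribution $p=(p_i)$.

\emph{Step 1. The assertion holds if $\bb P$ and $\bb Q$ are compatible.}
The projection $V=P_1-P_1Q_1$ has mass $\sum_{j\ge2}\rho(P_jQ_1)$. Choose a partition $(V_j)_{j\ge2}$ of $V$, compatible with $(P_1Q_l)_{l\ge2}$, with $\rho(V_j)=\rho(P_jQ_1)$. Exchange $V_j$ and $P_jQ_1$ for each $j\geq 2$. The resulting partition has first entry $Q_1$ and is compatible with $\bb Q$. Now apply induction on the number of entries to $R-Q_1$.

If $R$ is null we are done, because both partitions are compatible with $(R,0,\dots,0)$. Otherwise we pass to $RMR$, normalise $\rho$ and relabel, so that $R=1$ and $p_1>0$. A partition with distribution $p$ will be called a $p$-partition. A partition is \emph{fine} if all its masses are less than $p_1$.

\emph{Step 2. Any two $p$-partitions $\bb A,\bb B$ compatible with a fine partition $\bb E=(E_1,\dots,E_N)$ are joined by exchanges.}
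Let $\bb G^k$ be the partition with entries $B_jE_l$ for $l\le k$ and $E_l$ for $l>k$. Starting from $\bb A^0=\bb A$, we construct $p$-partitions $\bb A^k$ compatible with $\bb G^k$. As $\rho(E_k)<p_1$, Lemma~\ref{lem:split}B applied to $1-E_k$ gives a $p$-partition $\bb A^k$ compatible with $\bb A^{k-1}\cdot\bb G^{k-1}$ such that $E_k\le A^k_1$. It is compatible with $\bb G^k$, which differs from $\bb G^{k-1}$ only under $E_k$. Consecutive members of $\bb A^0,\dots,\bb A^N,\bb B$ are compatible, and Step~1 applies.

Thus a fine $\bb E$ determines one exchange class $c(\bb E)$ of $p$-partitions, namely the class containing those compatible with $\bb E$. If $\bb E'$ refines $\bb E$, then $c(\bb E')=c(\bb E)$.

\emph{Step 3. If all masses of $\bb E$ are less than $p_1/2$, then $c(w\bb Ew^*)=c(\bb E)$ for all unitaries $w$ in a norm neighbourhood of $1$.}
The self-adjoint part of $M$ is the topological direct sum of the real Banach spaces
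\[
\{E_kxE_l+E_lxE_k: x=x^*\in M\},\qquad k\le l.
\]
List them as $X_1,\dots,X_r$. Using the principal natural logarithm, consider the map
\[
(h_1,\dots,h_r)\mapsto -i\operatorname{Log}(e^{ih_1}\cdots e^{ih_r}),\qquad h_s\in X_s.
\]
It is smooth near $0$, and its derivative at $0$ is the isomorphism $(h_s)\mapsto\sum h_s$. By the inverse function theorem, every unitary $w$ close enough to $1$ equals $e^{ih_1}\cdots e^{ih_r}$ with all $h_s$ as small as we wish. Put $w_0=1$ and $w_s=e^{ih_1}\cdots e^{ih_s}$. We may assume that all the partitions $w_s\bb Ew_s^*$ have masses less than $p_1/2$.

Suppose $X_s$ corresponds to $(k,l)$, and let $\bb E'$ arise from $\bb E$ by merging $E_k$ and $E_l$, with $\bb E'=\bb E$ if $k=l$. Then $e^{ih_s}$ commutes with the entries of $\bb E'$. So $w_{s-1}\bb Ew_{s-1}^*$ and $w_s\bb Ew_s^*$ both refine the fine partition $w_s\bb E'w_s^*$, and they determine the same class.

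\emph{Step 4.} Take $\bb D,u$ from Lemma~\ref{lem:unitary} with $n>1/p_1$. Write $u=e^{ih}$ with $h=h^*\in M$, and put $u_t=e^{ith}$. The states $\rho(u_t\,\cdot\,u_t^*)$, $0\le t\le1$, form a norm compact set. Let $\psi$ be the sum of the members of a finite $p_1/4$-net in this set. By Lemma~\ref{lem:split}A, the partition $\bb P\cdot(u^*\bb Du)$ has a refinement $\bb E$ with $\psi(E_k)<p_1/4$ for all $k$. Every $u_t\bb Eu_t^*$ then has masses less than $p_1/2$. By Step~3, $c(u_t\bb Eu_t^*)$ is locally constant in $t$, hence constant. Therefore
\[
\bb P\in c(\bb E)=c(u\bb Eu^*)=c(\bb D)\ni\bb Q.\qedhere
\]
\end{proof}

We shall often use two elementary facts. A group-valued function on $[0,r]$ or $[-r,r]$, $r>0$, which is additive wherever this makes sense, extends uniquely to an additive map on $\R$. Two additive maps that agree on a nondegenerate interval are equal.

\begin{crr}\label{crr:rigid}
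Let $R$ be divisible and not null, and let $\nu$ be an additive function on its parts with values in an abelian group. If $\nu(V)=\nu(W)$ for all balanced pairs in $R$ of sufficiently small mass, then $\nu=a\circ\rho$ for a unique additive map $a$ on $\R$.
\end{crr}

\begin{proof}
By subdivision the equality holds for all balanced pairs in $R$. Theorem~\ref{thm:connected}, applied to the partitions $(V,R-V)$, shows that $\nu(V)$ depends only on $\rho(V)$. By Lemma~\ref{lem:split}B the resulting function on $[0,\rho(R)]$ is additive.
\end{proof}

The second geometric fact is that finitely many non-null divisible projections have non-null parts lying under one projection of small mass. Since $\rho$ need not be subadditive on suprema, we make these parts almost orthogonal. Estimates for the supremum of separated projections play a similar role in \cite{D}.

\begin{lem}\label{lem:cone}
Let $R_1,\dots,R_n$ be divisible and not null, and let $\varepsilon>0$. There are non-null divisible $Y_i\le R_i$ such that the projections $Y_J=\bigvee_{i\in J}Y_i$, for $J\subset\{1,\dots,n\}$, have the following properties.
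\begin{enumerate}
\item[(a)] $\rho(Y_J)<\varepsilon$.
\item[(b)] $Y_J\prt Y_{J'}$ if $J\subset J'$.
\item[(c)] $Y_J\prt R$ if $R$ is divisible and $R\ge R_i$ for all $i\in J$.
\end{enumerate}
\end{lem}

\begin{proof}
First let $R,S$ be divisible and not null, and let $\delta>0$. We find non-null divisible $R'\le R$ and $S'\le S$ with $\|R'S'\|\le\delta$. Split $R$ into parts $D_1,\dots,D_N$ of equal mass, where $N>2\delta^{-2}$. Let $S_k$ be the spectral projection of $SD_kS$ in $SMS$ for the interval $[0,\delta^2]$. Then $\|D_kS_k\|\le\delta$ and
\begin{equation}\label{eq:markov}
\sum_k(S-S_k)\le\delta^{-2}\sum_kSD_kS\le\delta^{-2}S.
\end{equation}
Let $y_k$ be given by (D3) for $S_k$. If $T$ is a set of more than $\delta^{-2}$ indices and $y=\prod_{k\in T}y_k$, then \eqref{eq:markov} gives $\sum_{k\in T}yS_k\ge(|T|-\delta^{-2})yS$. So $yS=\bigvee_{k\in T}yS_k$ is finite, and $yS=0$ because $S$ is divisible. It follows that $\sum_ky_kS\le\delta^{-2}S$, and hence
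\[
\sum_k\big(S-(1-y_k)S_k\big)\le2\delta^{-2}S.
\]
Since $N>2\delta^{-2}$, some $S'=(1-y_k)S_k$ is not null. Take $R'=D_k$ for this $k$.

Apply this to each pair of indices in turn, shrinking the projections each time, and then shrink them once more by Lemma~\ref{lem:split}. We obtain divisible $Z_i\le R_i$ with
\[
0<\rho(Z_i)<\frac{\varepsilon}{2n},\qquad \|Z_iZ_j\|\le\frac1{2n}\quad(i\ne j).
\]
For vectors $\xi_i$ in the ranges of $Z_i$ we have $\|\sum\xi_i\|^2\ge\frac12\sum\|\xi_i\|^2$. So the operator $\Sigma\colon(\xi_i)\mapsto\sum\xi_i$ satisfies $\Sigma^*\Sigma\ge\frac12$, and $\sum Z_i=\Sigma\Sigma^*\ge\frac12\bigvee Z_i$. In particular $\rho(\bigvee Z_i)<\varepsilon$.

Write $Z_i=Y_i+Y_i'$ with equivalent summands of equal mass. Then (a) holds. Let $A,B$ be the suprema of two disjoint subfamilies of $(Y_1,Y'_1,\dots,Y_n,Y'_n)$. Since $\Sigma$ is bounded below, $A\wedge B=0$. Kaplansky's formula gives $(A\vee B)-A\sim B$, and $B$ is divisible. This proves (b).

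It also shows that $\bigvee_{i\in J}Z_i-Y_J$ is equivalent to $\bigvee_{i\in J}Y'_i$. So it is divisible and has the same central support $z$ as $Y_J$. For $R$ as in (c), $z(R-Y_J)$ is therefore divisible by (D2). Finally $(1-z)(R-Y_J)=(1-z)R$ is divisible by (D1).
\end{proof}

\section{Description of an arbitrary information}\label{sec:description}

Fix an information $I$. We compute the effect of an exchange on $I$, express it by a measure under each projection of small mass, and then glue these measures together. The first lemma is a noncommutative version of \cite[Propositions~3 and~4]{PSa}.

\begin{lem}\label{lem:exchange}
Let $(V,W)$ be a balanced pair in $1$, of mass $v<1/2$. For a partition $\bb A$ with $V\prt A_1$ and $W\prt A_2$, let $\bb A'$ be the result of exchanging $V$ and $W$. If $v=0$, then $I(\bb A')=I(\bb A)$. If $v>0$, there is a unique $\Delta(V,W)\in K$ such that, for all such $\bb A$,
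\begin{equation}\label{eq:Delta}
I(\bb A')-I(\bb A)=\Delta(V,W)\Big(\log\frac{\rho(A_2)}{\rho(A_1)}\Big).
\end{equation}
\end{lem}

\begin{proof}
If $v=0$, the partition $(V,W,1-V-W)$ is independent of $\bb A$ and of $\bb A'$, and the two products agree up to order. So $I(\bb A')=I(\bb A)$.

Let $v>0$. Call a partition $\bb A$ as in the statement a \emph{test} for $(V,W)$, with \emph{ratio} $\rho(A_2)/\rho(A_1)$, and put $D(\bb A)=I(\bb A')-I(\bb A)$. We make three observations.

(i) \emph{A test of ratio $1$ has $D(\bb A)=0$.} Let $\theta=v/\rho(A_1)$. For $k\ge3$ choose $U_k\prt A_k$ of mass $\theta\rho(A_k)$, and put $C=V+W+\sum U_k$. Then $(C,C^\perp)$ is independent of $\bb A$ and of $\bb A'$, and again the two products agree up to order.

(ii) Suppose $\bb A,\bb C$ are independent, $V\prt A_1C_1$ and $W\prt A_2C_2$. List $A_1C_1$ and $A_2C_2$ first in $\bb A\cdot\bb C$. This is a test whose ratio is the product of the two ratios. Moreover $\bb A',\bb C'$ are independent and $\bb A'\cdot\bb C'=(\bb A\cdot\bb C)'$. Hence $D(\bb A\cdot\bb C)=D(\bb A)+D(\bb C)$.

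(iii) Let $\bb E$ be a test, and $(c_1,c_2)$ a probability vector with $v\le c_i\rho(E_i)$ for $i=1,2$. Then some partition $\bb C$ with distribution $(c_1,c_2)$ is independent of $\bb E$ and has $V\prt E_1C_1$, $W\prt E_2C_2$. To obtain it, split $E_1-V$, $E_2-W$ and the other entries of $\bb E$ by Lemma~\ref{lem:split}B.

Now let $\bb A,\bb B$ be tests with the same ratio $\lambda$. They need not commute, but we claim that $D(\bb A)=D(\bb B)$. Take $n\ge(1+\lambda)^2/\lambda$ and split $V,W$ into parts $V_k,W_k$ of mass $v/n$. Perform the exchange in $n$ stages. Let $\bb A^k,\bb B^k$ be the partitions just before the exchange of $V_k$ and $W_k$, and let $D_k$ be the function $D$ of this pair. The projections
\[
X=W_1+\dots+W_{k-1}+V_k+\dots+V_n,\qquad X'=V+W-X
\]
have mass $v$. The first is a part of both $A^k_1$ and $B^k_1$, and the second is a part of both $A^k_2$ and $B^k_2$. Choose
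\[
V_k\prt S_1\prt X,\quad W_k\prt S_2\prt X',\qquad
\rho(S_1)=\frac{v}{1+\lambda},\quad\rho(S_2)=\frac{\lambda v}{1+\lambda}.
\]
Then $\bb S=(S_1,S_2,1-S_1-S_2)$ is a test for $(V_k,W_k)$ of ratio $\lambda$, compatible with $\bb A^k$ and with $\bb B^k$.

Apply (iii) to the pair $(V_k,W_k)$, the test $\bb S\cdot\bb A^k$ with first entries $S_1,S_2$, and $(c_1,c_2)=(\lambda,1)/(1+\lambda)$. This is allowed because $c_i\rho(S_i)=\lambda v/(1+\lambda)^2\ge v/n$. We get a test $\bb C$ of ratio $1/\lambda$, independent of $\bb A^k$ and of $\bb S$. By (i) and (ii),
\[
D_k(\bb A^k)=-D_k(\bb C)=D_k(\bb S).
\]
In the same way $D_k(\bb B^k)=D_k(\bb S)$. Summation over $k$ proves the claim.

So $D(\bb A)=d(\log\lambda)$ for a function $d$ on the set of logarithms of ratios of tests. This set is the nondegenerate interval $\Lambda=\{t:|t|\le\log\frac{1-v}v\}$. Let $s,t,s+t\in\Lambda$. Subdividing $V$ and $W$ as above, we have $d=\sum_kd_k$ on $\Lambda$, where $d_k$ belongs to $(V_k,W_k)$. For large $n$, (iii) gives independent two-element tests for $(V_k,W_k)$ with ratios $2^s$ and $2^t$, and (ii) yields $d_k(s+t)=d_k(s)+d_k(t)$. Thus $d$ is additive on $\Lambda$, and $\Delta(V,W)$ is its extension to $\R$.
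\end{proof}

For pairs of mass zero we put $\Delta(V,W)=0$.

\begin{lem}\label{lem:rules}
In each of the following identities, let the projections be divisible and mutually orthogonal, with sum in $\cP$. If $\rho(V_i)=\rho(W_i)$ and $\rho(V_1+V_2)<1/2$, then
\begin{equation}\label{eq:add}
\Delta(V_1+V_2,W_1+W_2)=\Delta(V_1,W_1)+\Delta(V_2,W_2).
\end{equation}
If $\rho(U)=\rho(V)=\rho(W)<1/3$, then
\begin{equation}\label{eq:triangle}
\Delta(U,V)+\Delta(V,W)=\Delta(U,W).
\end{equation}
\end{lem}

\begin{proof}
We may assume that the masses are not all zero. For \eqref{eq:add}, perform the exchange in two stages. For \eqref{eq:triangle}, take $(A_1,A_2)$ with $U\prt A_1$ and $V+W\prt A_2$. Exchanging $U$ with $V$ and then $V$ with $W$ has the same effect as exchanging $U$ with $W$. In both cases \eqref{eq:Delta} shows that the two sides agree on a nondegenerate interval.
\end{proof}

The next statement is a case of \cite[Lemma~2]{S}. We include a short proof.

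\begin{lem}\label{lem:cocycle}
Let $r>0$, and let $f(s,t)\in K$ be defined for $s,t\ge0$, $s+t\le r$. Suppose that $f(0,t)=0$, $f(s,t)=f(t,s)$ and
\[
f(s,t)+f(s+t,u)=f(t,u)+f(s,t+u).
\]
Then $f(s,t)=h(s)+h(t)-h(s+t)$ for some $h\colon[0,r]\to K$.
\end{lem}

\begin{proof}
Put $h_0=0$ on $\{0\}\cup(r/2,r]$, and define recursively $h_0(t)=\frac12(h_0(2t)+f(t,t))$ for $0<t\le r/2$. After subtracting $h_0(s)+h_0(t)-h_0(s+t)$ from $f$, we may assume that $f(t,t)=0$. The partial operation
\[
(s,x)+(t,y)=(s+t,\,x+y+f(s,t))
\]
on $[0,r]\times K$ is commutative and associative. Adding $(s,0),(s,0),(t,0),(t,0)$ in two ways gives $f(2s,2t)=2f(s,t)$ when $2s+2t\le r$. So the formula $f(s,t)=2^kf(2^{-k}s,2^{-k}t)$ extends $f$ to all $s,t\ge0$ and preserves the hypotheses.

Now $[0,\infty)\times K$ is a cancellative commutative monoid, and it embeds in its group of differences. The subgroup $K=\{0\}\times K$ is a divisible group, so there is a homomorphic retraction $\pi$ onto it. Take $h(s)=\pi(s,0)$.
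\end{proof}

Let $\cR=\{R\in\cP:0<\rho(R)<1/3\}$. A \textbf{potential} on $R\in\cR$ is an additive $K$-valued function $\m$ on the parts of $R$ such that
\begin{equation}\label{eq:potential}
\m(V)-\m(W)=\Delta(V,W)
\end{equation}
for all balanced pairs in $R$. Taking $W=0$, we see that a potential vanishes on null parts.

\begin{lem}\label{lem:local}
Every $R\in\cR$ carries a potential $\m$. The potentials on $R$ are exactly the functions $\m+a\circ\rho$ with $a\colon\R\to K$ additive. If $R'\prt R$ and $R'\in\cR$, restriction is a bijection from the potentials on $R$ to those on $R'$.
\end{lem}

\begin{proof}
Once existence is known, the other assertions follow from Corollary~\ref{crr:rigid}. To prove existence we compare the parts of $R$ with those of $R^\perp$.

Let $V,V'\prt R$ and $W\prt R^\perp$ have the same mass. We claim that $\Delta(V,W)-\Delta(V',W)$ does not depend on $W$. By Theorem~\ref{thm:connected} we may assume that $(V,R-V)$ and $(V',R-V')$ differ by one exchange, so that $V=U+X$ and $V'=U+X'$ with $(X,X')$ balanced in $R$. Split $W=W'+W''$ with $\rho(W')=\rho(U)$. Lemma~\ref{lem:rules} gives
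\begin{equation}\label{eq:square}
\Delta(V,W)-\Delta(V',W)=\Delta(X,W'')-\Delta(X',W'')=\Delta(X,X'),
\end{equation}
which proves the claim.

For each $0\le t\le\rho(R)$ choose $W_t\prt R^\perp$ of mass $t$, and put $\m_1(V)=\Delta(V,W_{\rho(V)})$ for $V\prt R$. By \eqref{eq:square} with $U=0$, $\m_1$ satisfies \eqref{eq:potential}. By the claim, for $V\prt R$ and $W\prt R^\perp$ of equal mass, the difference $g(W)=\Delta(V,W)-\m_1(V)$ depends only on $W$.

Let $V,V'$ be orthogonal and divisible, of masses $s,t$, with $V+V'\prt R$. Choose $W,W'$ under $R^\perp$ in the same way, with the same masses. By \eqref{eq:add},
\[
\m_1(V)+\m_1(V')-\m_1(V+V')=g(W+W')-g(W)-g(W').
\]
So the left side is a function $f(s,t)$ of the masses alone. It is symmetric, $f(0,t)=0$, and consideration of three orthogonal parts gives the remaining hypothesis of Lemma~\ref{lem:cocycle}. With $h$ from that lemma, $\m_1-h\circ\rho$ is a potential.
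\end{proof}

Transporting a potential around a cycle in $(\cR,\prt)$ could conceivably change it by some $a\circ\rho$. Lemma~\ref{lem:cone} rules this out, by a version of the usual coning argument for partially ordered sets.

\begin{lem}\label{lem:global}
There is a $\rho$-measure $\m\colon\cP\to K$ satisfying \eqref{eq:potential} for all balanced pairs in $1$ of mass less than $1/6$.
\end{lem}

\begin{proof}
Call a family of potentials $\m_R$, indexed by a subset of $\cR$, \emph{coherent} if $\m_R$ extends $\m_{R'}$ whenever $R'\prt R$.

\emph{Every finite set $\{R_1,\dots,R_n\}\subset\cR$ carries a coherent family.} Apply Lemma~\ref{lem:cone} with $\varepsilon=1/3$. By (a) and by (c) with $R=1$, we have $Y_J\in\cR$ for $J\ne\emptyset$. Fix a potential $\nu$ on $Y=Y_{\{1,\dots,n\}}$. Let $\m_i$ be the unique potential on $R_i$ that agrees with $\nu$ on the parts of $Y_i$. Suppose $R_i\prt R_j$. Then $Y_{\{i,j\}}$ is a part of both $R_j$ and $Y$. The restrictions of $\m_j$ and $\nu$ to it agree under $Y_j$, so they coincide by Lemma~\ref{lem:local}. Hence $\m_j=\nu=\m_i$ under $Y_i$. By the same lemma, $\m_j$ extends $\m_i$.

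\emph{The whole of $\cR$ carries a coherent family.} Join two members of $\cR$ by an edge if one is a part of the other. This graph is connected, since Lemma~\ref{lem:cone} provides the path $R_1,Y_1,Y_{\{1,2\}},Y_2,R_2$. Fix a potential at one vertex $R_0$ and transport it along paths by the bijections of Lemma~\ref{lem:local}. Two paths from $R_0$ to $R$ lie in a finite set, which carries a coherent family. Adding one function $a\circ\rho$ to all members of this family, we may assume that it contains the given potential on $R_0$. Both transports then give its member at $R$. So the transported potentials $\m_R$ are well defined, and they are coherent.

Put $\m(R)=\m_R(R)$ for $R\in\cR$, and $\m=0$ on the null members of $\cP$. Then $\m$ agrees with $\m_R$ on the parts of each $R\in\cR$. In particular it is additive there, and taking $R=V+W$ gives \eqref{eq:potential} for masses less than $1/6$.

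For any $P\in\cP$ define $\m(P)=\sum_i\m(P_i)$, where $(P_i)$ is a partition of $P$ with all masses less than $1/3$. This sum is unchanged by refinements and by exchanges. Any two such partitions have refinements with a common distribution: split each entry of one in the proportions given by the other, the null case being trivial. By Theorem~\ref{thm:connected}, $\m(P)$ is well defined. The function $\m$ is then a $\rho$-measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a $\rho$-measure $\m$ write $L_\m(\bb P)=\sum_i\m(P_i)(\log\rho(P_i))$. If $\bb P,\bb Q$ are independent, then
\[
L_\m(\bb P\cdot\bb Q)=\sum_{i,j}\m(P_iQ_j)\big(\log\rho(P_i)+\log\rho(Q_j)\big)=L_\m(\bb P)+L_\m(\bb Q),
\]
because $\m$ vanishes on the omitted null entries. So \eqref{eq:main} always defines an information. Also, for an exchange of positive mass as in Lemma~\ref{lem:exchange},
\begin{equation}\label{eq:L}
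L_\m(\bb A')-L_\m(\bb A)=\big(\m(V)-\m(W)\big)\Big(\log\frac{\rho(A_2)}{\rho(A_1)}\Big),
\end{equation}
while exchanges of mass zero do not change $L_\m$.

Given $I$, take $\m$ from Lemma~\ref{lem:global}. By Lemma~\ref{lem:exchange} and \eqref{eq:L}, the information $I-L_\m$ is invariant under exchanges of mass less than $1/6$. By subdivision it is invariant under all exchanges. By Theorem~\ref{thm:connected} it is a function $I_s$ of the distribution. Any two probability vectors are the distributions of independent partitions (Lemma~\ref{lem:split}B), so $I_s$ is a symmetric information. This proves \eqref{eq:main}.

If another $\rho$-measure $\m'$ represents $I$, then \eqref{eq:L} shows that $\m'$ satisfies \eqref{eq:potential} for masses less than $1/2$. Hence $\m'-\m=a\circ\rho$ by Corollary~\ref{crr:rigid}. Conversely, $L_{a\circ\rho}$ depends only on the distribution and can be absorbed into $I_s$.
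\end{proof}

\section{Description of continuous information}\label{sec:cont}

Theorem~\ref{thm:gleason} concerns functions on all projections, so for $B(H)$ we need a finitely additive form of \cite[Lemma~12]{PS}.

\begin{lem}\label{lem:extension}
For $M=B(H)$, an additive $\nu\colon\cP\to\R$ extends to a function $\tilde\nu$ on all projections that is additive on orthogonal pairs. If $\nu$ is bounded, so is $\tilde\nu$.
\end{lem}

\begin{proof}
If $P$ has infinite corank, put $\tilde\nu(P)=\nu(P+X)-\nu(X)$, where $X\perp P$ and both $X$ and $1-P-X$ have infinite rank. The value is unchanged when $X$ is replaced by a nonzero part of $X$. Two choices $X,X'$ have orthogonal nonzero parts whose sum is again a possible choice: select an orthonormal sequence alternately from their ranges, and keep every second pair of vectors. So $\tilde\nu(P)$ is well defined. For $P$ of finite corank put $\tilde\nu(P)=\nu(1)-\tilde\nu(P^\perp)$.

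Then $\tilde\nu$ extends $\nu$, is bounded if $\nu$ is, and satisfies $\tilde\nu(P)+\tilde\nu(P^\perp)=\nu(1)$. It remains to show that $\tilde\nu(P)+\tilde\nu(Q)+\tilde\nu(S)=\nu(1)$ whenever $P+Q+S=1$. We may assume that $S$ has infinite rank. Write $S=X+X'+X''$ with summands of infinite rank. Using $X$ for $P$, $X'$ for $Q$ and $X+X'$ for $P+Q$, we get $\tilde\nu(P)+\tilde\nu(Q)=\tilde\nu(P+Q)=\nu(1)-\tilde\nu(S)$.
\end{proof}

Put $\ell(p)=\log\frac p{1-p}$. Theorem~\ref{thm:main} gives, for some function $h$,
\begin{equation}\label{eq:F}
F(P)=h(p)+\m(P)(\ell(p)),\qquad 0<p=\rho(P)<1.
\end{equation}
It also shows that $F$ is constant on the null members of $\cP$. Therefore, when $\rho$ is normal, $(\alpha)$ implies $(\alpha')$.

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
A. Assume $(\alpha')$. Since $F(P)=F(P^\perp)$, we also have $F(P_n)\to F(P)$ when $P_n\downarrow P$ in $\cP$ and $\rho(P)>0$.

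\emph{Step 1. The measure can be taken real-valued.} Let $(V,W)$ be a balanced pair of mass $v<1/4$, and put $\delta=\m(V)-\m(W)$. Fix $X_*\prt1-V-W$ of mass $1/4$. Given $0<x_n\uparrow1/4$, choose increasing parts $X_n$ of $X_*$ of masses $x_n$. Their supremum $X$ has mass $1/4$, and $V+X$, $W+X$ belong to $\cP$. By \eqref{eq:F} and $(\alpha')$,
\[
\delta(\ell(v+x_n))=F(V+X_n)-F(W+X_n)\to\delta(\ell(v+\tfrac14)).
\]
The additive map $\delta$ is thus left continuous at a point, so it is linear. Let $\nu(P)=\m(P)(1)$. Corollary~\ref{crr:rigid} shows that $P\mapsto\m(P)-\nu(P)\,\mathrm{id}_\R$ has the form $a\circ\rho$. We may therefore assume that $\m(P)(t)=\nu(P)t$.

\emph{Step 2. If $V_n\downarrow0$ and $W_n\downarrow0$ in $\cP$, and $\rho(V_n)=\rho(W_n)=v_n$, then $\nu(V_n)-\nu(W_n)\to0$.} As $v_n\to0$, we may assume $v_1<1/4$. Choose $X\prt V_1^\perp$ and $X'\prt W_1^\perp$ of mass $1/4$. Then
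\[
F(X+V_n)-F(X'+W_n)=\big(\nu(X)-\nu(X')+\nu(V_n)-\nu(W_n)\big)\,\ell(\tfrac14+v_n)
\]
tends to $F(X)-F(X')=(\nu(X)-\nu(X'))\ell(\frac14)$. Since $\ell(\frac14)\ne0$, the assertion follows.

\emph{Step 3. The measure can be taken countably additive.} There is a strongly continuous increasing family of projections $(E_t)_{0\le t\le1}$ with $E_0=0$, $\rho(E_t)=t$ and $E_t-E_s\in\cP$ for $s\le t$. For $B(H)$, identify an orthonormal eigenbasis of the density operator with the exponentials in $L^2[0,1]$, and let $E_t$ be multiplication by the indicator of $[0,t]$, as in \cite[Lemma~1]{PS}. In the other case let $e$ be the support of $\rho$, and take the family in a maximal abelian subalgebra of $eMe$. On that subalgebra $\rho$ is a faithful nonatomic probability.

Put $g(t)=\nu(E_t)$, and extend $g$ to $\R$ by $g(t+1)=g(t)+g(1)$. If $x_n\to x$ monotonically, then for large $n$ we have $g(x_n)-g(x)=\pm\nu(V_n)$, where $V_n\downarrow0$ in $\cP$ and $\rho(V_n)=|x_n-x|$. The same holds at $x+p$, with the same sign and masses. By Step~2, $g(\cdot+p)-g$ is continuous for each $p$. By Theorem~\ref{thm:dB}, $g-a$ is continuous for some additive $a$.

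Replace $\nu$ by $\nu-a\circ\rho$. Now $\nu(E_t)\to0$ as $t\to0$. Step~2 with $W_n=E_{\rho(V_n)}$ shows that $\nu(V_n)\to0$ whenever $V_n\downarrow0$ in $\cP$.

If $M=B(H)$, extend $\nu$ by Lemma~\ref{lem:extension}. Let $(D_k)$ be an infinite orthogonal sequence of nonzero projections. The sums of the $D_k$ over even $k\ge n$, and over odd $k\ge n$, belong to $\cP$ and decrease to $0$. Hence $\nu(\sum D_k)=\sum\nu(D_k)$, for every ordering of the sequence.

\emph{Step 4.} As $M$ is $\sigma$-finite, $\nu$ is completely additive. By Theorem~\ref{thm:gleason} it extends to a normal self-adjoint functional. Then $\mu=\nu-\nu(1)\rho$ gives \eqref{eq:normal}, and so
\begin{equation}\label{eq:Fmu}
F(P)=I_s(p,1-p)+\mu(P)\ell(p),\qquad 0<p=\rho(P)<1.
\end{equation}
Taking $P=E_p$ shows that $I_s(p,1-p)$ is continuous.

Conversely, a representation as in A gives \eqref{eq:Fmu}, and hence $(\alpha')$. If $\mu,\mu'$ both represent $I$, then $\mu-\mu'=a\circ\rho$ on $\cP$, where $a$ is additive, bounded on $[0,1]$, and zero at $1$. So $a=0$. Every projection is a linear combination of members of $\cP$, and therefore $\mu=\mu'$. This also determines $I_s$.

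B. Assume $(\alpha)$, so that A applies. Only $M=B(H)$ needs an argument. Let $N$ be a null projection of rank one, and choose $P\in\cP$ of mass $1/4$ orthogonal to $N$. Condition $(\alpha)$ for the constant sequence $P_n=P+N$, together with \eqref{eq:Fmu}, gives $\mu(N)=0$. By normality $\mu$ vanishes on all null projections.

Conversely, suppose that $\mu$ vanishes on all null projections. Then it vanishes on $e^\perp Me^\perp$, where $e$ is the support of $\rho$. If projections $D_n$ satisfy $\rho(D_n)\to0$, then $D_ne\to0$ $\sigma$-strongly, and so
\[
\mu(D_n)=\mu(D_ne)+\mu(eD_ne^\perp)\to0.
\]
For $P_n,P$ as in $(\alpha)$, apply this to $P_nP^\perp$ and to $P_n^\perp P$. We get $\mu(P_n)\to\mu(P)$, and $(\alpha)$ follows from \eqref{eq:Fmu}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crr:questions}]
We have seen that $(\alpha)$ implies $(\alpha')$, and \eqref{eq:Fmu} shows that $(\alpha')$ implies $(\beta)$. Let $M=B(H)$. If the kernel is zero or infinite-dimensional, every null projection of rank one is a difference of two null members of $\cP$. So the conditions on $\mu$ in parts A and B coincide. Otherwise $0$ is the only null member of $\cP$. Take a unit vector $\xi$ in the kernel, $I_s=0$, and $\mu(x)=\langle x\xi,\xi\rangle-\rho(x)$. This $\mu$ meets the condition in A but not the one in B.
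\end{proof}

\section{Remarks and complements}\label{sec:remarks}

\subsection{Bounded information with no continuity assumption}

An example in \cite[Section~4.1]{PS} shows that $(\beta)$ alone does not give \eqref{eq:normal}. We can now list all informations satisfying $(\beta)$.

\begin{thm}\label{thm:bounded}
Let $M$ be as in Theorem~\ref{thm:cont} and let $\rho$ be any state. A real information satisfies $(\beta)$ if and only if it has a representation \eqref{eq:main} with $\m(P)(t)=\mu_t(P)$, where $t\mapsto\mu_t$ is an additive map from $\R$ to the bounded self-adjoint functionals that vanish at $1$ and on the null members of $\cP$.
\end{thm}

\begin{proof}
Sufficiency follows from \eqref{eq:F}. Assume $(\beta)$ and take $\m$ from Theorem~\ref{thm:main}. Fix $t=\ell(p)$ and put $\nu(P)=\m(P)(t)$. By \eqref{eq:F}, $\nu$ is bounded on the projections of mass $p$. A balanced pair $(V,W)$ of mass at most $\min(p,1-p)$ can be completed to projections $V+X$, $W+X$ of mass $p$. By subdivision, there is therefore a constant $C$ with $|\nu(V)-\nu(W)|\le C$ for all balanced pairs.

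Let $\rho(P)=k/n$ with $0<k<n$. Then $P$ is the sum of $k$ entries of a partition into $n$ projections of equal mass. Averaging over all sums of $k$ entries, as in \cite[Lemma~11]{PS}, gives $|\nu(P)-\rho(P)\nu(1)|\le C$. For masses $0$ and $1$ the left side is zero.

Next let $P,Q\in\cP$ have the same irrational mass. Lemma~\ref{lem:cone} gives non-null $Y_1\prt P$ and $Y_2\prt Q$ that are parts of one $Y\in\cR$. Choose $X\prt Y_1$, $X'\prt Y_2$ and $Z\prt Y^\perp$ of a common mass $x$ such that $\rho(P)-x$ is rational. The pairs $(X,Z)$ and $(X',Z)$ are balanced, and the previous paragraph applies to $P-X$ and $Q-X'$. Thus $|\nu(P)-\nu(Q)|\le4C$ whenever $\rho(P)=\rho(Q)$.

For each $v\in[0,1]$ choose $P_v\in\cP$ of mass $v$, and put $g(v)=\nu(P_v)$. Then $g(v+w)-g(v)-g(w)$ is bounded for $v+w\le1$. It remains bounded on $\R^2$ when $g$ is extended by $g(v+1)=g(v)+g(1)$. Indeed, for $v,w\le1<v+w$ one uses $1=v+(1-v)$ and $w=(1-v)+(v+w-1)$. By Hyers' theorem \cite{H}, for such a function the limit $a_t(v)=\lim_n2^{-n}g(2^nv)$ exists, is additive, and differs from $g$ by a bounded function.

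So $\nu-a_t\circ\rho$ is bounded and vanishes at $1$. These two properties determine the additive map $a_t$, and hence $t\mapsto a_t$ is additive. By Lemma~\ref{lem:extension} and Theorem~\ref{thm:gleason}, $\nu-a_t\circ\rho$ extends to a bounded self-adjoint functional $\mu_t$. Finally replace $\m$ by $\m-a\circ\rho$, where $a(v)(t)=a_t(v)$.
\end{proof}

\subsection{Algebras without minimal projections}\label{sec:diffuse}

Summands of finite type~I cannot be allowed without any restriction. Take $M_2(\mathbb C)$ with its tracial state and admit all projections. Of two independent partitions, one is trivial. So an information can assign arbitrary values to the unordered pairs $\{P,P^\perp\}$ of rank one projections, whereas \eqref{eq:main} is constant on them.

For normal states such summands are harmless when there are no minimal projections. The following version of Theorem~\ref{thm:main} includes the nonatomic, countably additive case of the commutative theorem of \cite{S}.

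\begin{thm}
Let $M$ be any von Neumann algebra without minimal projections, and let $\rho$ be normal. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:connected} hold when every projection is counted as divisible, so that all finite partitions into projections are admitted.
\end{thm}

\begin{proof}
Apart from closure under orthogonal sums and unitary conjugation, the proofs use divisibility only through Lemmas~\ref{lem:split}--\ref{lem:cone}, applied in $M$ and its corners. Outside the proofs of these three lemmas, Lemma~\ref{lem:split}A is used only for functionals $\psi$ that are now normal, and the equivalence of the pieces is not used. Corners of $M$ have no minimal projections, so it suffices to check these forms of the lemmas in $M$.

Lemma~\ref{lem:split} holds because a maximal abelian subalgebra of $PMP$ has no atoms, and a normal positive functional restricts to a nonatomic measure on it. For Lemma~\ref{lem:unitary}, let $zM$ be the type~I part of $M$. Its centre has no atoms, so $z$ splits into $n$ central projections of equal mass. On $zM$ use these projections and the unitary $z$. On $(1-z)M$ use the original construction, and add the results. In Lemma~\ref{lem:cone}, properties (b) and (c) are now automatic. Property (a) follows from the same proof with $y_k=0$ and $Y_i=Z_i$.
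\end{proof}

\end{document}
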